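\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfb}{{\boldsymbol b}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\maj}{maj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
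\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Sharp NP-Hardness Thresholds for Reconstruction and List Recovery of Reed-Solomon Codes in Small Characteristic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two noisy reads of a Reed-Solomon codeword can be decoded beyond the Johnson radius when they are far apart. If the code has length $n$ and rate $R$, and the reads contain disjoint sets of $\rho n$ errors, then the Koetter-Vardy algorithm finds all consistent codewords for every $\rho<1-R$. We prove that this radius is optimal in characteristic two unless $\mathrm{P}=\mathrm{NP}$: for all rational $R<1$ and $1-R<\rho\le 1/2$, deciding whether a consistent codeword exists is NP-complete, already over fields of polynomial size. We also prove that for every prime power $\ell\ge3$, zero-error list recovery from lists of size at most $\ell$, over extensions of $\F_\ell$, is NP-complete at every rational rate in $(1/\ell,1)$. This is exactly where the Guruswami-Sudan algorithm stops. For rates slightly above $1/\ell$, the result holds for full-length codes. Our reductions are deterministic and preserve the number of solutions. They rest on an embedding of arbitrary linear codes in BCH codes of relative distance close to $1-1/\ell$.
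\end{abstract}

\section{Introduction}

In Levenshtein's \emph{sequence reconstruction} problem~\cite{L01}, a decoder has to recover a codeword from several corrupted copies of it, called \emph{reads}. The model describes DNA storage, in which each strand is sequenced many times. Much of the literature asks how many reads determine the codeword. A smaller part asks how to compute it~\cite{YB19,AY21,WYZ26}.

For Reed-Solomon (RS) codes, the computational question was taken up by Singhvi, Con, Kiah and Yaakobi~\cite{SCKY24}, and it was later studied for random errors in~\cite{SKY26}. The decoder of~\cite{SCKY24} selects two distant reads and passes them to the soft-decision algorithm of Koetter and Vardy (KV)~\cite{KV03}. The remaining reads only serve to prune the resulting list. Its decoding radius is therefore governed by a problem about two reads.

To state this problem, recall that an $[n,k]$ RS code over a finite field $\F$ consists of the evaluations of all polynomials of degree less than $k$ at $n$ distinct points of $\F$. Its rate is $R=k/n$, and it has \emph{full length} if $n=|\F|$. We write $d(\cdot,\cdot)$ for the Hamming distance.

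\begin{definition}
Let $R\in(0,1)$ and $\rho,\sigma\in(0,1]$ be rational, with $\sigma\le2\rho$. An instance of $\mathrm{TwoReads}(R,\rho,\sigma)$ consists of an $[n,Rn]$ RS code over a field $\F$ of characteristic two and of reads $\bfu,\bfv\in\F^n$ with $d(\bfu,\bfv)=\sigma n$. Here $Rn$, $\rho n$ and $\sigma n$ are integers. A \emph{solution} is a codeword $\bfc$ with $d(\bfc,\bfu)\le\rho n$ and $d(\bfc,\bfv)\le \rho n$. The task is to decide whether a solution exists.
\end{definition}

\begin{proposition}[{\cite[Proposition 2]{SCKY24}}]\label{prop:scky}
If
\begin{equation}\label{eq:scky}
1-\rho>\sqrt{R\,(1-\sigma/2)}\;,
\end{equation}
then the KV algorithm computes in polynomial time a list of constant size that contains every solution.
\end{proposition}

For identical reads, \eqref{eq:scky} is the Johnson radius $1-\sqrt R$. The gain is largest for $\sigma=2\rho$, that is, when the two error sets are disjoint, and then \eqref{eq:scky} becomes $\rho<1-R$. Two such reads can determine the codeword at much larger radii, because at every position one of them is correct. We ask whether some other efficient decoder can go further, and we show that none can unless $\mathrm P=\mathrm{NP}$.

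\subsection{Existing Limits on Decoding}

\subsubsection{Large lists}
Guruswami and Rudra~\cite{GR06} used BCH subcodes of RS codes to show that list recovery can have superpolynomially many solutions as soon as the Guruswami-Sudan (GS) algorithm~\cite{GS99} ceases to apply. Theirs is the closest earlier work, and the same subcodes are our starting point. For a single read, superpolynomial lists were constructed at vanishing rate in~\cite{BKR10}. Recently they were constructed at constant rate, just beyond the Johnson radius~\cite{Z26,AGG26}. All of these results are in small characteristic. They rule out printing all the solutions, but they do not rule out finding one. For example, the polynomials of bounded degree that take all their values in a subfield form a linear space, which Gaussian elimination describes completely.

\subsubsection{Computational hardness}
Guruswami and Vardy~\cite{GV05} proved that decoding a single read at radius $n-k-1$ is NP-hard. Gandikota, Ghazi and Grigorescu~\cite{GGG18} lowered the radius to $n-k-\Omega(\log n/\log\log n)$. Both reductions use exponentially large fields. We refer to Wan and Zhang~\cite{WZ26} for more recent NP-hardness results on this single-read problem, and to Cheng and Wan~\cite{CW08} for a reduction from the discrete logarithm. When a position may carry several candidate symbols, NP-hardness goes back to Goldreich, Rubinfeld and Sudan~\cite{GRS00}, for an agreement barely above the dimension.

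\subsubsection{Large characteristic}
In the other direction, RS codes of constant rate over prime fields are now known to be list decodable up to capacity in polynomial time~\cite{BCPZZ26,J26}. Hence the bounds reached by the GS and KV algorithms are not a barrier over every field.

\vspace{1mm}
To our knowledge, no earlier NP-hardness result for RS codes of constant rate reaches the guarantee of a polynomial-time decoder.

\subsection{Our Results}

Our first theorem classifies the two-read problem at all radii above $1-R$, and at every radius when the errors are disjoint.

\begin{theorem}\label{thm:two}
The following hold for $\mathrm{TwoReads}(R,\rho,\sigma)$.
\begin{enumerate}[(i)]
\item If $\rho>1-R$ and $2\rho-\sigma<1-R$, then the problem is NP-complete, even for fields of size $n^{\cO(1)}$. The exponent depends only on $R$, $\rho$ and $\sigma$.
\item If $\rho>1-R$ and $2\rho-\sigma\ge1-R$, then every instance has a solution.
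\item If $\rho\le 1-R$ and $\sigma=2\rho$, then the problem is in $\mathrm P$.
\end{enumerate}
In particular, for $\sigma=2\rho$ the problem is in $\mathrm P$ if $\rho\le1-R$, and it is NP-complete otherwise.
\end{theorem}

With $\ell$ reads, a decoder sees at most $\ell$ symbols at each position. This leads to \emph{zero-error list recovery}: given an RS code over $\F$ and lists $L_1,\ldots,L_n\subseteq\F$ of size at most $\ell$, decide whether some codeword satisfies $c_j\in L_j$ for all $j$.

\begin{theorem}\label{thm:lr}
Let $\ell\ge3$ be a prime power and let $R\in(0,1)$ be rational. Consider zero-error list recovery from lists of size at most $\ell$, for $[n,\lfloor Rn\rfloor]$ RS codes over extensions of $\F_\ell$.
\begin{enumerate}[(i)]
\item If $R\le1/\ell$, then the problem is in $\mathrm P$.
\item If $R>1/\ell$, then it is NP-complete, even for fields of size at most $n^2$.
\item If $1/\ell<R\le 1/\ell+1/\ell^{7}$, then it is NP-complete even for full-length codes.
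\end{enumerate}
\end{theorem}

The two polynomial-time cases above follow from~\cite{GS99}. Our contribution is the hardness. The reductions start from 3SAT and put the solutions in bijection with the satisfying assignments. It follows that the difficulty remains when the received data determine the codeword.

\begin{corollary}\label{cor:unique}
Assume that $\mathrm{NP}\ne\mathrm{RP}$. In each NP-complete case of Theorems~\ref{thm:two} and~\ref{thm:lr}, no randomized polynomial-time algorithm finds the solution on all instances that have exactly one solution.
\end{corollary}
\begin{proof}
Solutions can be verified efficiently. Such an algorithm would therefore distinguish formulas with one satisfying assignment from unsatisfiable ones, with one-sided error. By the theorem of Valiant and Vazirani~\cite{VV86}, this implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Consequences for Soft Decoding}

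The input of the KV algorithm is a \emph{multiplicity matrix} $M$, which assigns a nonnegative integer $m_{\beta,j}$ to each symbol $\beta\in\F$ and position $j$. The \emph{cost} of $M$ and the \emph{score} of a codeword are
\[
C(M)=\sum_{\beta,j}\binom{m_{\beta,j}+1}{2},\qquad
\cS_M(\bfc)=\sum_j m_{c_j,j}\;.
\]
We use the following two facts. Both algorithms are deterministic when the characteristic is fixed.

\begin{proposition}[{\cite{GS99,KV03}}]\label{prop:gs}
\leavevmode
\begin{enumerate}[(i)]
\item Given $N$ distinct points of $\F^2$, one can find in polynomial time all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{DN}$ of the points.
\item Given $M$, one can find all codewords with $\cS_M(\bfc)\ge\sqrt{2(k-1)C(M)}$, in time polynomial in the input size and in $C(M)$.
\end{enumerate}
\end{proposition}

We show that the threshold in (ii) cannot be lowered by any constant factor unless $\mathrm P=\mathrm{NP}$, at any rate and in any fixed characteristic.

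\begin{theorem}\label{thm:kv}
Fix a prime $p$, a rational $R\in(0,1)$ and $\varepsilon\in(0,1)$. Given an $[n,k=\lfloor Rn\rfloor]$ RS code over a field of characteristic $p$ and size at most $n^2$, a multiplicity matrix $M$, and an integer
\[
\Theta\ge(1-\varepsilon)\sqrt{2(k-1)C(M)}\;,
\]
it is NP-complete to decide whether some codeword has score at least $\Theta$. This holds even if the entries of $M$ are bounded by a constant that depends only on $p$ and $\varepsilon$.
\end{theorem}

\begin{remark}
Our results concern exact decoding in fixed characteristic. We prove no hardness of approximation, and nothing about large prime fields or a single read. For $\sigma<2\rho$, we do not settle the radii between \eqref{eq:scky} and $1-R$. The results also do not apply to a decoder that receives Levenshtein's full number of reads, which is exponential in $n$ at these radii.
\end{remark}

\begin{remark}
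All three theorems follow from one fact, proved in Section~\ref{sec:embed}. Every linear code over $\F_\ell$ can be obtained, efficiently, by shortening and puncturing a BCH code of polynomial length and relative distance close to $1-1/\ell$. To prove it, we regard the field as a plane over a subfield, with one line for each variable and one crossing line for each equation. Prescribing zeros on a line leaves only a small chosen space of functions on it. Conversely, all choices that agree at the crossings extend to a codeword. Section~\ref{sec:lists} derives Theorems~\ref{thm:lr} and~\ref{thm:kv}, and Section~\ref{sec:reads} derives Theorem~\ref{thm:two}.
\end{remark}

\section{Embedding a Linear Code in a BCH Code}\label{sec:embed}

Fix a prime power $\ell\ge2$ and an integer $g\ge7$. For a power $q$ of $\ell$ and for $k<q$, let
\[
\cB_k=\{f\in\F_q[X]:\ \deg f<k,\ f(\F_q)\subseteq\F_\ell\}\;.
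\]
This $\F_\ell$-linear space is an extended primitive BCH code. For an integer $i$, we write
\[
k_i=(\ell^{-1}+\ell^{-i})\,q\;.
\]

\begin{theorem}\label{thm:embed}
For every $\nu\ge2$ there is an efficiently computable power $q$ of $\ell$, with $\nu\le q\le\nu^{\cO(1)}$, such that the following holds. Given a linear code $\cD\subseteq\F_\ell^\nu$ and an integer $k$ with $k_g\le k\le k_7$, one can compute, deterministically and in time $\nu^{\cO(1)}$, a nonempty set $Z\subseteq\F_q$ and distinct points $x_1,\ldots,x_\nu\in\F_q$ for which
\[
f\mapsto (f(x_1),\ldots,f(x_\nu))
\]
is a bijection from $\{f\in\cB_k: f|_Z=0\}$ onto $\cD$. The implied constants depend only on $\ell$ and $g$.
\end{theorem}

Throughout this section, $\kappa$ is the least integer with $2^\kappa>4\nu^2$, and
\[
w=\kappa g,\quad m=8w,\quad q_0=\ell^m,\quad q=q_0^2,\quad \eta=\ell^{-7}.
\]
All fields in this paper have polynomial size, so they can be constructed and searched exhaustively.

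\subsection{Describing Codewords by Their Exponents}

For $x\in\F_q$ and $a\in\Z_{2m}$, write $x^{[a]}=x^{\ell^a}$. If $x\in\F_{q_0}$, this depends only on $a$ modulo $m$. For $I\subseteq\Z_{2m}$, put $x^{[I]}=\prod_{a\in I}x^{[a]}$. A subset of $\Z_{2m}$ or of $\Z_m$ is \emph{$g$-spread} if its distinct elements are at cyclic distance at least $g$. Let $\cV_g$ be the $\F_q$-span of the functions $x\mapsto x^{[I]}$, where $I\subseteq \Z_{2m}$ is $g$-spread.

The next lemma is a form of the classical description of BCH codes by cyclotomic cosets~\cite{MS77}.

\begin{lemma}\label{lem:digits}
\leavevmode
\begin{enumerate}[(i)]
\item If $k\le k_7$, then every $f\in\cB_k$ defines a function in $\cV_7$.
\item If $k\ge k_g$ and $F\in\cV_g$ takes values in $\F_\ell$ on a set $\Gamma\subseteq\F_q$, then some $f\in\cB_k$ agrees with $F$ on $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write exponents in base $\ell$, with $2m$ digits. Raising the function $x^e$ to the power $\ell$ shifts the digits of $e$ cyclically. Since $f(x)^\ell=f(x)$ on $\F_q$, the set of exponents of $f$ is closed under cyclic shifts. Take any nonzero digit of such an exponent and shift it to the leading place. The result is less than $k_7=\ell^{2m-1}+\ell^{2m-7}$. Hence the digit equals $1$, and the next six digits are $0$.

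(ii) Let $\Tr$ be the trace from $\F_q$ to $\F_\ell$, and choose $\gamma$ with $\Tr(\gamma)=1$. The space $\cV_g$ is closed under $F\mapsto F^\ell$, so it contains $f=\Tr(\gamma F)$. This function takes values in $\F_\ell$ and agrees with $F$ on $\Gamma$. Its degree is less than $k_g$, because $\sum_{a\in I}\ell^a<\ell^{2m-1}+\ell^{2m-g}$ for every $g$-spread $I\subseteq\{0,\ldots,2m-1\}$.
\end{proof}

\subsection{Restricting a Codeword to a Line}

Call an integer \emph{thin} if it is a sum, possibly empty, of powers $\ell^a$ with $0\le a<m$ in which any two of the exponents $a$ differ by at least $7$. According to whether $\ell^{m-1}$ occurs in the sum, a thin integer $e$ satisfies
\begin{equation}\label{eq:thin}
0\le e-q_0/\ell<\eta q_0\quad\text{or}\quad e<(\ell^{-2}+\eta)q_0\;.
\end{equation}
A polynomial is \emph{thin} if all its exponents are. An example is the trace polynomial from $\F_{q_0}$ to $\F_\ell$,
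\[
P(Y)=Y+Y^\ell+\cdots+Y^{q_0/\ell}.
\]
We need a standard character-sum estimate, which is proved in the Appendix.

\begin{lemma}\label{lem:equi}
Let $\phi_1,\ldots,\phi_r:\F_{q_0}\to\F_\ell$ be given by polynomials of degree less than $(\ell^{-1}+2\eta)q_0$. Suppose that $1,\phi_1,\ldots,\phi_r$ are linearly independent over $\F_\ell$. Then $(\phi_1,\ldots,\phi_r)$ takes each value in $\F_\ell^r$ on a fraction of $\F_{q_0}$ that is within $2\ell\eta$ of $\ell^{-r}$. In particular, it takes every value if $r\le4$.
\end{lemma}

Let $G$ be an $\F_\ell$-linear space of functions $\F_{q_0}\to\F_\ell$. We call $G$ \emph{admissible} if $\dim G\le2$, its elements are given by thin polynomials, and it contains no nonzero element of the span of $1$ and $P$. Put $PG=\{P\phi:\phi\in G\}$, and let $Z(G)\subseteq\F_{q_0}$ be the set of common zeros of $PG$. The next lemma says that these zeros single out $PG$ among all restrictions of codewords to a line.

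\begin{lemma}\label{lem:line}
Let $G$ be admissible, let $f\in\cB_k$ with $k\le k_7$, and let $\alpha,\beta\in\F_q$. If the function $h(y)=f(\alpha+\beta y)$ on $\F_{q_0}$ vanishes on $Z(G)$, then $h\in PG$.
\end{lemma}
\begin{proof}
Let $\cU$ be the $\F_q$-span of the monomials $Y^{e+e'}$ with $e$ and $e'$ thin. By Lemma~\ref{lem:digits}(i), $h$ is a linear combination of products $\prod_{a\in I}(\alpha^{[a]}+\beta^{[a]}y^{[a]})$ with $I$ a $7$-spread set. Expand each product, and separate the indices in $[0,m)$ from those in $[m,2m)$. Since $y^{[a+m]}=y^{[a]}$, each group contributes a thin exponent. Thus $h$ is given by a polynomial in $\cU$, and so is every element of $PG$.

Put $W=Y^{q_0/\ell}$. By \eqref{eq:thin}, every element of $\cU$ can be written as $h_2W^2+h_1W+h_0$, where
\begin{equation}\label{eq:degs}
\deg h_i<\big((2-i)\ell^{-2}+2\eta\big)q_0,\qquad i=0,1,2.
\end{equation}
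Let $\phi_1,\ldots,\phi_r$ be a basis of $G$, so that $r\le2$. Lemma~\ref{lem:equi} applies to $P,\phi_1,\ldots,\phi_r$.

\emph{Case $\ell=2$.} Here $W^2$ and $Y$ define the same function. So every function in $\cU$ is given by a polynomial of degree less than $(3/4+2\eta)q_0$. If the function is nonzero, its weight exceeds $(1/4-2\eta)q_0$.

By Lemma~\ref{lem:equi}, the complement of $Z(G)$ has density at most $(2^r-1)(2^{-r-1}+4\eta)\le3/8+12\eta$. Choose $\phi\in G$ uniformly at random. The function $h+P\phi$ vanishes on $Z(G)$, and at every other point it is nonzero with probability $1/2$. Hence for some $\phi$ its weight is at most $(3/16+6\eta)q_0$. As $\eta=2^{-7}$, this equals $(1/4-2\eta)q_0$. Therefore $h=P\phi$.

\emph{Case $\ell\ge3$.} Write $h=h_2W^2+h_1W+h_0$ as above, and write $P=W+P_0$, where $\deg P_0=q_0/\ell^2$. Put $u_0=h_1-h_2P_0$ and $u=h_2W+u_0$. Then
\[
h=Pu+(h_0-h_1P_0+h_2P_0^2)\;.
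\]
By \eqref{eq:degs}, the term in parentheses has degree less than $(2\ell^{-2}+2\eta)q_0<q_0/\ell$. It vanishes at the $q_0/\ell$ zeros of $P$, since these lie in $Z(G)$. So it is zero, and $h=Pu$.

We claim that $u$ takes values in $\F_\ell$ on all of $\F_{q_0}$. The function $u(y)^\ell-u(y)$ is given by the polynomial $h_2^\ell Y+u_0^\ell-u$, of degree less than $(\ell^{-1}+2\ell\eta)q_0<(1-\ell^{-1})q_0$. It vanishes at the $(1-\ell^{-1})q_0$ points where $P\neq0$, because there $u=h/P\in\F_\ell$. This proves the claim. Note also that $\deg u<(\ell^{-1}+2\eta)q_0$.

By assumption, $u$ vanishes wherever $P\ne0$ and $\phi_1=\cdots=\phi_r=0$. So $(P,\phi_1,\ldots,\phi_r,u)$ never takes the value $(1,0,\ldots,0,1)$. Lemma~\ref{lem:equi} then forces $u=\beta_0+\beta_1P+\phi$ for some $\beta_0,\beta_1\in\F_\ell$ and $\phi\in G$. By the same lemma, $(P,\phi_1,\ldots,\phi_r)$ takes the value $(\gamma,0,\ldots,0)$ for every $\gamma\in\F_\ell^*$. Thus $\beta_0+\beta_1\gamma=0$ for at least two values of $\gamma$. Hence $\beta_0=\beta_1=0$ and $h=P\phi$.
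\end{proof}

\subsection{Prescribing a Codeword on a Grid}

Let $A=\{0,g,\ldots,(\kappa-1)g\}$. The $2^\kappa$ monomials $\prod_{a\in I}Y^{\ell^a}$ with $I\subseteq A$ have distinct degrees, all below $\ell^w\le q_0/\ell$. They are therefore linearly independent on the $q_0/\ell$ points of $\F_{q_0}$ at which $P=1$. By Gaussian elimination, we find a set $\Xi=\{\xi_0,\ldots,\xi_{2^\kappa-1}\}$ of such points and $\F_{q_0}$-linear combinations $\delta_i$ of these monomials with
\[
\delta_i(\xi_i)=1,\qquad \delta_i(\xi_j)=0\quad(j\ne i).
\]
Let $\maj(X_1,X_2,X_3)=X_1X_2+X_1X_3+X_2X_3-2X_1X_2X_3$. For $1\le i<2^\kappa$, define functions on $\F_{q_0}$ by
\begin{align*}
\psi_i(y)&=\maj\big(\delta_i(y),\delta_i(y)^{[2w]},\delta_i(y)^{[4w]}\big),\\
e_i(y)&=P\big(\xi_0\psi_i(y)\big)=\sum_{a\in\Z_m}\xi_0^{[a]}\psi_i(y)^{[a]},\\
E_i(y)&=P(y)\,e_i(y).
\end{align*}
All three agree with $\delta_i$ on $\Xi$, and $e_i$ and $E_i$ take values in $\F_\ell$.

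Call two elements of $\Z_m$, or of $\Z_{2m}$, \emph{far} if their cyclic distance is at least $w$. If $a$ and $a'$ are far, then every element of $A+a$ is at distance at least $g$ from every element of $A+a'$. Since $m=8w$, for any four elements of $\Z_m$ there is an element that is far from all of them.

The indices $a$, $a+2w$ and $a+4w$ are pairwise far, so $e_i$ is given by a thin polynomial. A nontrivial linear combination of the $e_i$ vanishes at $\xi_0$ but not on all of $\Xi$, whereas $1$ and $P$ are constant on $\Xi$. Consequently, \emph{every subspace of dimension at most two of the $\F_\ell$-span of the $e_i$ is admissible}.

Fix a basis $\theta_1,\theta_2$ of $\F_q$ over $\F_{q_0}$, and identify $x=\theta_1y+\theta_2z$ with the point $(y,z)\in\F_{q_0}^2$. The \emph{grid} is the union of lines
\[
\Gamma=\{(y,z):\ y\in\Xi\ \text{ or }\ z\in\Xi\}\;.
\]
Let $\cW$ be the space of restrictions of $\cV_g$ to $\Gamma$. For functions $\phi,\phi'$ on $\F_{q_0}$, let $\phi\otimes\phi'$ be the function $\phi(y)\phi'(z)$ \emph{on $\Gamma$}.

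\begin{lemma}\label{lem:grid}
For all $1\le i,j<2^\kappa$, we have $E_i\otimes E_j\in\cW$.
\end{lemma}
\begin{proof}
We will repeatedly use the observation that
\begin{equation}\label{eq:vanish}
\phi\otimes\phi'=0\quad\text{if $\phi$ and $\phi'$ both vanish on $\Xi$.}
\end{equation}
A \emph{block at $a\in\Z_m$} is a linear combination of functions $x^{[I]}$ for which reduction modulo $m$ maps $I$ injectively into $A+a$. Reduction modulo $m$ does not increase cyclic distances. So a product of blocks at pairwise far indices lies in $\cV_g$. The coordinates $y$ and $z$ are $\F_q$-linear combinations of $x$ and $x^{[m]}$. Hence $y^{[a]}$, $z^{[a]}$, $\delta_i(y)^{[a]}$ and $\delta_j(z)^{[a]}$ are blocks at $a$.

\emph{Step 1: $\delta_i^{[a]}\otimes\delta_j^{[a']}\in\cW$ for all $a,a'\in\Z_m$.} This is clear if $a$ and $a'$ are far. In general, choose $b$ far from $a'$, and then $b'$ far from both $a$ and $b$. By \eqref{eq:vanish},
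\[
\big(\delta_i^{[a]}-\delta_i^{[b]}\big)\otimes\big(\delta_j^{[a']}-\delta_j^{[b']}\big)=0\;.
\]
Three of the four terms in the expansion have far indices and lie in $\cW$. So the fourth lies in $\cW$ too.

\emph{Step 2: $E_i\otimes\delta_j\in\cW$.} The function $E_i$ is a linear combination of the functions $\phi(y)=y^{[b]}\psi_i(y)^{[a]}$ with $a,b\in\Z_m$, so it suffices to treat one such $\phi$. The indices $a$, $a+2w$, $a+4w$ are at pairwise distance at least $2w$. Hence $b$ is far from at least two of them. Name them $a_1,a_2,a_3$ so that $b$ is far from $a_1$ and $a_2$, and put $D_r=\delta_i(y)^{[a_r]}$. Then
\[
\phi(y)=y^{[b]}D_1D_2+(D_1+D_2-2D_1D_2)\,y^{[b]}D_3\;.
\]

The product $y^{[b]}D_3$ need not lie in $\cV_g$, since $b$ may be close to $a_3$. We replace it by a function that agrees with it on the line $z=\xi_j$. Let $\hat y=(x-\theta_2\xi_j)/\theta_1$. This is an affine function of $x$ that equals $y$ on that line. Take any lift $\tilde a\in\Z_{2m}$ of $a_3$. The two lifts of $b$ differ by $m$, so one of them, say $\tilde b$, is far from $\tilde a$. Put
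\[
H(x)=\hat y^{[\tilde b]}\,\delta_i(\hat y)^{[\tilde a]}.
\]
Then $H$ is a linear combination of functions $x^{[I]}$ with $I$ contained in the $g$-spread set $\{\tilde b\}\cup(A+\tilde a)$. Choose $a'\in\Z_m$ far from $a_1,a_2,a_3$ and $b$, and define
\[
F=\delta_j(z)^{[a']}\Big(y^{[b]}D_1D_2+(D_1+D_2-2D_1D_2)H\Big).
\]
The indices $a',a_1,a_2$ are pairwise far, and each is far from $b$ and from $a_3$. Therefore $F\in\cV_g$.

We check that $F$ restricts to $\phi\otimes\delta_j^{[a']}$ on $\Gamma$.
\begin{itemize}
\item If $z=\xi_j$, then $H=y^{[b]}D_3$, so the two agree.
\item If $z\in\Xi\setminus\{\xi_j\}$, then both vanish.
\item If $y\in\Xi$, then $D_1=D_2\in\{0,1\}$. So $D_1+D_2-2D_1D_2=0$, and the replacement has no effect.
\end{itemize}
Thus $\phi\otimes\delta_j^{[a']}\in\cW$. Finally, $\phi-\xi_i^{[b]}\delta_i$ vanishes on $\Xi$, so \eqref{eq:vanish} gives
\[
\big(\phi-\xi_i^{[b]}\delta_i\big)\otimes\big(\delta_j-\delta_j^{[a']}\big)=0\;.
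\]
Together with Step 1, this shows that $\phi\otimes\delta_j\in\cW$.

\emph{Step 3.} Exchanging the roles of $y$ and $z$ gives $\delta_i\otimes E_j\in\cW$. By \eqref{eq:vanish}, $(E_i-\delta_i)\otimes(E_j-\delta_j)=0$, and the lemma follows.
\end{proof}

\subsection{Assembling the Embedding}

We first describe $\cD$ by small constraints. A \emph{constraint} is a pair $(I,K)$, where $I$ is a set of variables and $K\subseteq\F_\ell^I$ is a subspace of dimension at most two. It requires that $(b_i)_{i\in I}\in K$.

Start with the variables $b_1,\ldots,b_\nu$. For $i\le\nu$, let the $i$th constraint be the vacuous one, $(\{i\},\F_\ell)$. Next, take at most $\nu$ parity checks that define $\cD$. For each check $\sum_i\gamma_ib_i=0$, introduce new variables $s_1,\ldots,s_\nu$ and the constraints $s_1=\gamma_1b_1$, $s_i=s_{i-1}+\gamma_ib_i$ for $i\ge2$, and $s_\nu=0$. Rename all variables $b_1,b_2,\ldots$, keeping the first $\nu$. We obtain a system $(I_j,K_j)_{j\ge1}$ with at most $4\nu^2<2^\kappa$ variables and at most $4\nu^2$ constraints. The projection of its solution space to the first $\nu$ variables is $\cD$. The embedding is computed by Algorithm~\ref{alg:embed}.

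\begin{algorithm}
\caption{Embedding a linear code}\label{alg:embed}
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Constraints $(I_j,K_j)$ for $\cD$, and an integer $k$}
\Output{A set $Z$ and points $x_1,\ldots,x_\nu$}
For each variable $i$, let $G_i$ be the span of $\sum_{j:\,i\in I_j}e_j$\;
For each constraint $j$, let $G'_j=\{\sum_{i\in I_j}\beta_ie_i:\beta\in K_j\}$\;
Let $Z_0$ be the union of all the sets $\{\xi_i\}\times Z(G_i)$ and $Z(G'_j)\times\{\xi_j\}$\;
Let $x_i=(\xi_i,\xi_i)$ for $1\le i\le\nu$\;
Compute the space $\cK$ of all $f\in\cB_k$ that vanish on $Z_0$ and at $x_1,\ldots,x_\nu$\;
Find $Z_1\subseteq\F_q$ such that $f\mapsto f|_{Z_1}$ is a bijection from $\cK$ onto $\F_\ell^{Z_1}$\;
Return $Z=Z_0\cup Z_1$ and $x_1,\ldots,x_\nu$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
We have $\nu\le q=\ell^{16g\kappa}\le\nu^{\cO(1)}$. Steps 5 and 6 are linear algebra over $\F_\ell$, so the algorithm runs in polynomial time. The set $Z_0$ is nonempty because $P$ has zeros.

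Let $f\in\cB_k$ vanish on $Z_0$. The spaces $G_i$ and $G'_j$ are admissible. So Lemma~\ref{lem:line} provides $b_i\in\F_\ell$ and $\beta^{(j)}\in K_j$ such that
\[
f(\xi_i,z)=b_i\!\!\sum_{j:\,i\in I_j}\!\!E_j(z),\quad
f(y,\xi_j)=\sum_{i\in I_j}\beta^{(j)}_iE_i(y).
\]
For $i\in I_j$, evaluating both formulas at $(\xi_i,\xi_j)$ gives $b_i=\beta_i^{(j)}$. Hence $(b_i)$ satisfies every constraint. For $i\le\nu$ we have $i\in I_i$, so $f(x_i)=b_i$. Thus $(f(x_1),\ldots,f(x_\nu))\in\cD$.

Conversely, extend a word of $\cD$ to a solution $(b_i)$ of the system, and consider the function
\[
\sum_j\sum_{i\in I_j}b_i\,E_i\otimes E_j
\]
on $\Gamma$. It takes values in $\F_\ell$, and it lies in $\cW$ by Lemma~\ref{lem:grid}. By Lemma~\ref{lem:digits}(ii), it is the restriction of some $f\in\cB_k$. On the line $y=\xi_i$ it belongs to $PG_i$, and on the line $z=\xi_j$ it belongs to $PG'_j$. So $f$ vanishes on $Z_0$. Moreover, $f(x_i)=b_i$ for $i\le\nu$.

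Evaluation at $x_1,\ldots,x_\nu$ therefore maps $\{f\in\cB_k:f|_{Z_0}=0\}$ onto $\cD$, with kernel $\cK$. Every coset of $\cK$ in this space has exactly one element that vanishes on $Z_1$. This gives the required bijection.
\end{proof}

\section{Constructing Hard Lists and Multiplicity Matrices}\label{sec:lists}

From now on, $\Phi$ is a 3SAT formula in which every variable occurs. Repeating a clause does not change the satisfying assignments. We may therefore assume that $\nu$, and hence $q$, exceeds any given constant.

\begin{proposition}\label{prop:lists}
Fix a prime power $\ell\ge3$ and $g\ge7$. From $\Phi$ one can compute in polynomial time a power $q$ of $\ell$ and, for any integer $k'$ with $k_g\le k'\le k_7$, lists $L_x\subseteq\F_\ell$ for $x\in\F_q$ with the following property. Over any extension of $\F_q$, the polynomials $f$ of degree less than $k'$ with $f(x)\in L_x$ for all $x\in\F_q$ are in bijection with the satisfying assignments of $\Phi$.
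\end{proposition}
\begin{proof}
Since $\ell\ge3$, we can choose $\omega\in\F_\ell\setminus\{0,-1\}$. Then $1+\omega\notin\{0,1,\omega\}$. Take an unknown $b_v$ for each variable $v$ of $\Phi$. Take also an unknown $s_{c,\alpha}$ for each clause $c$ and each assignment $\alpha$ to the variables of $c$ that satisfies $c$. Impose the conditions
\begin{align*}
b_v,\ s_{c,\alpha}&\in\{0,1\},\\
s_{c,\alpha}+\omega s_{c,\alpha'}&\in\{0,1,\omega\}&&(\alpha\ne\alpha'),\\
\textstyle\sum_\alpha s_{c,\alpha}&\in\{1\},\\
\textstyle b_v-\sum_\alpha\alpha(v)s_{c,\alpha}&\in\{0\}&&(v\text{ occurs in }c).
\end{align*}
The first three lines say that each clause selects exactly one $\alpha$. The last says that the selected $\alpha$ agrees with $(b_v)$. So the solutions are in bijection with the satisfying assignments.

Let $\cD\subseteq\F_\ell^\nu$ be the code whose coordinates are the linear forms on the left, and let $L_i$ be the set allowed for the $i$th form. Apply Theorem~\ref{thm:embed} to $\cD$ and $k'$. Set $L_{x_i}=L_i$, set $L_x=\F_\ell$ at all other points, and then intersect $L_x$ with $\{0\}$ for every $x\in Z$. A polynomial of degree less than $k'<q$ that respects these lists has coefficients in $\F_q$, by interpolation. So it lies in $\cB_{k'}$, and the claim follows from Theorem~\ref{thm:embed}.
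\end{proof}

To change the rate, we \emph{pad with $r$ points}. That is, we work over $\F_{q^2}$ and add $r$ new evaluation points, each with the list $\{0\}$. We replace each $L_x$ by $\Lambda(x)L_x$, where $\Lambda$ is the monic polynomial whose roots are the new points, and we raise the dimension to $k'+r$. The new solutions are exactly the products of $\Lambda$ with the old ones.

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
Let $k=\lfloor Rn\rfloor$. If $R\le1/\ell$, then $n>\sqrt{(k-1)\ell n}$, and Proposition~\ref{prop:gs}(i) gives (i). Membership in NP is clear.

For (iii), choose $g\ge7$ with $\ell^{-1}+\ell^{-g}\le R$, and apply Proposition~\ref{prop:lists} with $k'=\lfloor Rq\rfloor$.

For (ii), it remains to treat $R>\ell^{-1}+\ell^{-7}$. Take $g=7$ and $k'=k_7$. The quantity $n-\lfloor Rn\rfloor$ is at most $q-k'$ for $n=q$. It grows in steps of $0$ or $1$, and it is at least $(1-R)n$. Hence it equals $q-k'$ for some $n$ with $q\le n\le q/(1-R)\le q^2$. Padding with $n-q$ points gives a code of length $n$ and dimension $k'+n-q=\lfloor Rn\rfloor$, over a field of size $q^2\le n^2$.
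\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kv}]
Membership in NP is clear. Let $\ell=p^2$, and choose integers $g\ge7$ and $\mu\ge1$ such that
\[
(1+\ell^{1-g})(1+1/\mu)\le(1-\varepsilon)^{-2}.
\]
Apply Proposition~\ref{prop:lists} with $k'=k_g$. Put $n=\lceil q/\min\{R,1-R\}\rceil\le q^2$ and $k=\lfloor Rn\rfloor$. Then $k\ge q$ and $n-k\ge q$, so $r=k-k'$ satisfies $0\le r\le n-q$. Pad with $r$ points, and add $n-q-r$ further evaluation points from $\F_{q^2}$.

At the $q$ original points, give multiplicity $\mu$ to each listed symbol. At the $r$ padding points, give multiplicity $\ell\mu$ to the symbol $0$. Set all other entries of $M$ to zero. A codeword has score at least $\Theta=\mu(q+\ell r)$ if and only if it respects all the lists. Such a codeword exists if and only if $\Phi$ is satisfiable. Finally,
\begin{align*}
2C(M)&\le\ell\mu(\mu+1)(q+\ell r),\\
k&\le(1+\ell^{1-g})(q+\ell r)/\ell\;.
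\end{align*}
Multiplying these bounds gives $2(k-1)C(M)\le(1-\varepsilon)^{-2}\Theta^2$.
\end{proof}

\section{Constructing a Hard Pair of Reads}\label{sec:reads}

In this section $\ell=2$. In characteristic two, a list of two symbols is an affine condition over $\F_2$, so the lists alone cannot be a source of hardness. We use instead the requirement that the codeword be close to both reads, which is a condition on the weight of a binary word. Theorem~\ref{thm:embed} controls only a few of the coordinates of that word. We therefore force every coordinate to appear twice, and we arrange for the two copies of each uncontrolled coordinate to cancel.

\subsection{Doubling the Coordinates}

Let $\K=\F_{q^3}$, and choose $\tau\in\K^*$ with $\tau+\tau^q+\tau^{q^2}=0$. Then $\tau\notin\F_q$, since otherwise this sum would equal $\tau$. Define
\[
\pi(X)=(X^2+X)/\tau\;.
\]
For $x\in\F_q$, the element $\tau x\in\K$ has absolute trace zero. So the equation $\pi(\zeta)=x$ has two solutions $\zeta,\zeta+1\in\K$, which we call the \emph{pair over $x$}. Let $S$ be the set of all $2q$ such points.

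\begin{lemma}\label{lem:double}
Let $k'\le3q/4$, and let $F\in\K[X]$ have degree less than $2k'$. Suppose that $F(S)\subseteq\{0,1\}$ and that $F$ vanishes at both points of some pair. Then $F=f\circ\pi$ for some $f\in\cB_{k'}$.
\end{lemma}
\begin{proof}
Write $F=f(\pi)+Xf_1(\pi)$, with $f,f_1\in\K[X]$ of degree less than $k'$. If $\zeta$ lies over $x\in\F_q$, then both
\[
f_1(x)=F(\zeta)+F(\zeta+1)\quad\text{and}\quad f(x)+\zeta f_1(x)=F(\zeta)
\]
belong to $\F_2$. Adding the second quantity to its $q$th power gives
\[
f(x)+f(x)^q=(\zeta+\zeta^q)f_1(x)=T(\tau x)f_1(x),
\]
where $T(X)=X+X^2+X^4+\cdots+X^{q/2}$. Raising this identity to the $q$th power gives
\[
f(x)^q+f(x)^{q^2}=T(\tau^qx)f_1(x).
\]
Since $x^q=x$, both left-hand sides are given on $\F_q$ by polynomials of degree less than $k'$. The same is then true of $U(x)f_1(x)$, where
\[
U(X)=\tau^{-q/2}\,T(\tau X)+(\tau^q)^{-q/2}\,T(\tau^qX)\;.
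\]
In $U$, the terms of degree $q/2$ cancel, and the coefficient of $X^{q/4}$ is $(\tau^{-1}+\tau^{-q})^{q/4}\ne0$. So $\deg U=q/4$ and $\deg(Uf_1)<q$. Two polynomials of degree less than $q$ that agree on $\F_q$ are equal. Hence $\deg(Uf_1)<k'$, which gives $\deg f_1<q/2$.

Now $f_1^2+f_1$ has degree less than $q$ and vanishes on $\F_q$, so $f_1$ is constant. It is zero because $F$ vanishes on a pair. Thus $F=f\circ\pi$ and $f(\F_q)\subseteq\F_2$. By interpolation, $f\in\F_q[X]$.
\end{proof}

\subsection{Returning to the Reconstruction Problem}

We turn $\Phi$ into a question about weights by the standard simplex-code gadget.

\begin{lemma}\label{lem:half}
From $\Phi$ one can compute in polynomial time a linear code $\cD\subseteq\F_2^\nu$ whose words of weight $\nu/2$ are in bijection with the satisfying assignments of $\Phi$.
\end{lemma}
\begin{proof}
Let $\Phi$ have $h$ clauses, each with three literals, where repetitions are allowed. Take an unknown $b_v$ for each variable $v$ and one further unknown $b_0$. Represent the literal $v$ by $b_v$ and its negation by $b_0+b_v$. The coordinates of $\cD$ are the following: the seven nonempty sums of the three literals of each clause, the unknown $b_0$, and $h+1$ coordinates that are always zero. Thus $\nu=8h+2$, and a codeword determines all the unknowns.

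A clause contributes weight $0$ if its three literals vanish, and weight $4$ otherwise. So the total weight is $4h+1$ if and only if $b_0=1$ and $(b_v)$ satisfies $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $k=Rn$, $t=\rho n$ and $s=\sigma n$. Say that a codeword \emph{misses} a position if it differs from both reads there. Each position at which the reads differ contributes at least $1$ to $d(\bfc,\bfu)+d(\bfc,\bfv)$, and each missed position contributes $2$. Hence
\begin{equation}\label{eq:miss}
\text{a solution misses at most $2t-s$ positions.}
\end{equation}

\emph{Proof of (iii).} Here $s=2t$, so a solution misses no position. In particular, it is known at the $n-2t$ positions where the reads agree. If $n-2t\ge k$, we interpolate and check. Otherwise, we subtract the interpolating polynomial of these positions and divide by their vanishing polynomial. What remains is a polynomial of degree at most $k-1-(n-2t)\le t-1$ whose graph contains $2t$ out of $4t$ known points. Since $2t>\sqrt{4t(t-1)}$, Proposition~\ref{prop:gs}(i) finds all candidates.

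\emph{Proof of (ii).} Discard $n-k$ positions, taking as many as possible among those where the reads differ. Interpolate on the other $k$ positions, dividing the remaining disagreements as evenly as possible between $\bfu$ and $\bfv$. The distance of the resulting codeword from either read is at most $\max\{n-k,\lceil(s+n-k)/2\rceil\}\le t$.

\emph{Proof of (i).} The problem is clearly in NP. We describe the reduction in three steps.

\emph{Step 1: the parameters.} Put $\lambda=1-R-2\rho+\sigma$. The hypotheses say that $0<\lambda<\sigma-\rho$. Fix $g\ge8$ with $(1-2^{2-g})(\sigma-\rho)\ge\lambda$. Let $\cD$ be the code of Lemma~\ref{lem:half}, and let $q$ be as in Theorem~\ref{thm:embed}. Since $q$ is large, we can choose $n$ such that $Rn$, $\rho n$, $\sigma n$ and $\lambda n/2$ are integers and
\[
(1-2^{2-g})\,q\le\lambda n\le(1-2^{1-g})\,q\;.
\]
Then $q\le s-t$ and $n\le q/\lambda\le q^3$. The integer $k'=q-\lambda n/2$ satisfies $k_g\le k'\le k_{g-1}\le k_7$. Let $Z$ and $x_1,\ldots,x_\nu$ be given by Theorem~\ref{thm:embed} for $\cD$ and $k'$.

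Choose disjoint sets $S_1,S_2,S_3\subseteq\K\setminus S$ with
\[
|S_1|=n-s,\quad |S_2|=2(s-t-q),\quad|S_3|=2t-s\;.
\]
The $n$ evaluation points are the elements of $S\cup S_1\cup S_2\cup S_3$. Let $\Lambda=\prod_{\alpha\in S_1\cup S_2}(X-\alpha)$. Since $\lambda n=n-k-2t+s$,
\begin{equation}\label{eq:dim}
k-\deg\Lambda=2q-\lambda n=2k'.
\end{equation}

Partition the evaluation points into $J=\lceil1/\lambda\rceil$ groups, each of size at most $\lambda n$. Let $\F$ be the extension of $\K$ of degree $J+1$, with basis $1,\gamma_1,\ldots,\gamma_J$. Then $|\F|\le n^{3(J+1)}$. At a point of group $j$, we call $\gamma_j$ and $\tau\gamma_j$ the \emph{dummy symbols}. Our code is the $[n,k]$ RS code over $\F$ with these evaluation points.

\emph{Step 2: the reads.} We specify the symbols $(u_\alpha,v_\alpha)$ at each evaluation point $\alpha$.
\begin{itemize}
\item On the pair over each $x_i$, use $(0,\Lambda(\alpha))$ at both points.
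\item On every other pair, use $(0,\Lambda(\alpha))$ at one point and $(\Lambda(\alpha),0)$ at the other.
\item Then, on the pair over each $x\in Z$, replace every symbol $\Lambda(\alpha)$ by a dummy symbol.
\item On $S_1$, use $(0,0)$.
\item On half of $S_2$, let $u_\alpha=0$ and let $v_\alpha$ be a dummy symbol. On the other half, do the opposite.
\item On $S_3$, use the two distinct dummy symbols.
\end{itemize}
The reads agree exactly on $S_1$, so $d(\bfu,\bfv)=s$.

\emph{Step 3: the solutions.} For $f\in\cB_{k'}$ with $f|_Z=0$, let $\bfc_f$ be the evaluation of $\Lambda\cdot(f\circ\pi)$. By \eqref{eq:dim}, it is a codeword, and distinct $f$ give distinct codewords. Put $\bfb=(f(x_1),\ldots,f(x_\nu))$.

The pair over $x_i$ contributes $2b_i$ to $d(\bfc_f,\bfu)$ and $2-2b_i$ to $d(\bfc_f,\bfv)$. Each of the other $q-\nu$ pairs contributes $1$ to both distances. The sets $S_1$, $S_2$ and $S_3$ contribute $0$, $s-t-q$ and $2t-s$ to both. Summing up,
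\begin{align*}
d(\bfc_f,\bfu)&=t+(2\wt(\bfb)-\nu),\\
d(\bfc_f,\bfv)&=t-(2\wt(\bfb)-\nu).
\end{align*}
So $\bfc_f$ is a solution if and only if $\wt(\bfb)=\nu/2$.

It remains to show that every solution has the form $\bfc_f$. Write its polynomial as $F_0+\sum_{j=1}^J\gamma_jF_j$, where each $F_j\in\K[X]$ has degree less than $k$. By \eqref{eq:miss}, the solution agrees with one of the reads at no fewer than $n-2t+s=k+\lambda n$ points. For each $j\ge1$, at least $k$ of these points lie outside group $j$. There the symbols of the reads have no $\gamma_j$-component. All evaluation points lie in $\K$, so $F_j$ has $k$ zeros, and $F_j=0$.

Thus the solution takes values in $\K$ and never equals a dummy symbol. It misses all $2t-s$ points of $S_3$, and by \eqref{eq:miss} it misses no other point. In particular, it vanishes on $S_1\cup S_2$. By \eqref{eq:dim}, $F_0=\Lambda F$ with $\deg F<2k'$. Moreover, $F(S)\subseteq\{0,1\}$, and $F$ vanishes on the pairs over the nonempty set $Z$. By Lemma~\ref{lem:double}, $F=f\circ\pi$ with $f\in\cB_{k'}$ and $f|_Z=0$, as required.

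By Theorem~\ref{thm:embed}, the solutions are in bijection with the words of $\cD$ of weight $\nu/2$. By Lemma~\ref{lem:half}, these are in bijection with the satisfying assignments of $\Phi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{L01}
V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp. 2--22, 2001.

\bibitem{YB19}
E.~Yaakobi and J.~Bruck, ``On the uncertainty of information retrieval in associative memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp. 2155--2165, 2019.

\bibitem{AY21}
M.~Abu-Sini and E.~Yaakobi, ``On Levenshtein's reconstruction problem under insertions, deletions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~11, pp. 7132--7158, 2021.

\bibitem{WYZ26}
C.~Wang, E.~Yaakobi, and Y.~Zhang, ``Sequence reconstruction for substitution channel: New sufficient conditions and algorithms,'' arXiv:2606.05454, 2026.

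\bibitem{SCKY24}
S.~Singhvi, R.~Con, H.~M. Kiah, and E.~Yaakobi, ``An optimal sequence reconstruction algorithm for Reed-Solomon codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024, pp. 2832--2837. arXiv:2403.07754.

\bibitem{SKY26}
S.~Singhvi, H.~M. Kiah, and E.~Yaakobi, ``Reconstructing Reed-Solomon codes from multiple noisy channel outputs,'' arXiv:2601.09947, 2026.

\bibitem{KV03}
R.~Koetter and A.~Vardy, ``Algebraic soft-decision decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, pp. 2809--2825, 2003.

\bibitem{GR06}
V.~Guruswami and A.~Rudra, ``Limits to list decoding Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp. 3642--3649, 2006.

\bibitem{GS99}
V.~Guruswami and M.~Sudan, ``Improved decoding of Reed-Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp. 1757--1767, 1999.

\bibitem{BKR10}
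E.~Ben-Sasson, S.~Kopparty, and J.~Radhakrishnan, ``Subspace polynomials and limits to list decoding of Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp. 113--120, 2010.

\bibitem{Z26}
M.~Zhu, ``Superpolynomial lists for Reed-Solomon codes over binary extension fields,'' arXiv:2610.15815, 2026.

\bibitem{AGG26}
O.~Alrabiah, R.~Goyal, and V.~Guruswami, ``Combinatorial limitations of list-decoding Reed-Solomon codes,'' arXiv:2611.07607, 2026.

\bibitem{GV05}
V.~Guruswami and A.~Vardy, ``Maximum-likelihood decoding of Reed-Solomon codes is NP-hard,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, pp. 2249--2256, 2005.

\bibitem{GGG18}
V.~Gandikota, B.~Ghazi, and E.~Grigorescu, ``NP-hardness of Reed-Solomon decoding, and the Prouhet-Tarry-Escott problem,'' \emph{SIAM J. Comput.}, vol.~47, no.~4, pp. 1547--1584, 2018.

\bibitem{WZ26}
D.~Wan and J.~Zhang, ``NP-hardness of bounded distance decoding for Reed-Solomon codes,'' arXiv:2609.29120, 2026.

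\bibitem{CW08}
Q.~Cheng and D.~Wan, ``Complexity of decoding positive-rate Reed-Solomon codes,'' arXiv:0802.1220, 2008.

\bibitem{GRS00}
O.~Goldreich, R.~Rubinfeld, and M.~Sudan, ``Learning polynomials with queries: The highly noisy case,'' \emph{SIAM J. Discrete Math.}, vol.~13, no.~4, pp. 535--570, 2000.

\bibitem{BCPZZ26}
J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed-Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{J26}
F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes,'' arXiv:2609.05870, 2026.

\bibitem{VV86}
L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol.~47, pp. 85--93, 1986.

\bibitem{MS77}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

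\end{thebibliography}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Let $\chi$ be a nontrivial additive character of $\F_\ell$. For $a\in\F_\ell^r\setminus\{0\}$, the function $\phi_a=\sum_ia_i\phi_i$ is nonconstant. By the degree bound, it takes each value $\beta\in\F_\ell$ on a fraction $p_\beta\le\ell^{-1}+2\eta$ of $\F_{q_0}$. Let $y$ be uniform in $\F_{q_0}$. Since $\sum_\beta\chi(\beta)=0$,
\begin{align*}
\big|\mathbb E\,\chi(\phi_a(y))\big|
&=\Big|\sum_{\beta}(\ell^{-1}+2\eta-p_\beta)\chi(\beta)\Big|\\
&\le\sum_\beta(\ell^{-1}+2\eta-p_\beta)=2\ell\eta\;.
\end{align*}
For $b\in\F_\ell^r$, the probability that $(\phi_1(y),\ldots,\phi_r(y))=b$ is
\[
\ell^{-r}\sum_{a\in\F_\ell^r}\chi(-a\cdot b)\,\mathbb E\,\chi(\phi_a(y))\;.
\]
The term $a=0$ contributes $\ell^{-r}$, and the others contribute at most $2\ell\eta$ in absolute value. The last assertion holds because $2\ell\eta=2\ell^{-6}<\ell^{-4}$.
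\end{proof}

\end{document}
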